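\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tB}{\widetilde B}

\title{Closing the Gap in the Momentum Dependence of\\ Adam's Iteration Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang et al.\ (2023) prove that Adam finds an $\eps$-stationary point in $O(\eps^{-4})$ iterations under $L$-smoothness and coordinate-wise affine noise variance. Their bound grows at least like $(1-\beta_1)^{-3}$ in the momentum parameter, and they leave the true effect of momentum open. Under the same assumptions, we reduce this factor to $(1-\beta_1)^{-1/2}$ and prove that the exponent $1/2$ is optimal. When the second-moment estimate starts near zero, Adam's $\ell_1$ iteration complexity is $\Theta\big(d^3L\Delta\sigma_0^2(1-\beta_1)^{-1/2}\eps^{-4}\big)$ over an explicit range of parameters. Momentum therefore makes Adam slower in the worst case, whatever the learning rate. When the estimate starts at a constant and its memory is as long as the run, the penalty disappears from the leading term, and the $O(T^{-1/4})$ rate persists until $1-\beta_1$ is of order $T^{-1/2}$. The upper bound rests on a new way to remove an artificial floor from Adam's denominator. The lower bound uses an objective on which Adam converts gradient noise into function value.
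\end{abstract}

\section{Introduction}

Adam \cite{kingma} combines a coordinate-wise adaptive learning rate with momentum. Wang, Fu, Zhang, Zheng and Chen \cite{wang} showed that it has iteration complexity $O(\eps^{-4})$, without bounded gradients and without a stabilizing constant in the denominator. This is the order in $\eps$ of the lower bound of Arjevani et al.\ \cite{arjevani}.

The role of the momentum parameter $\beta_1$ is less clear. The bounds in \cite{wang} contain the factors $(1-\beta_1)^{-3}$ and $(1-\beta_1)^{-4}$, so they are best at $\beta_1=0$. The authors list this as a limitation and leave proving a benefit of momentum to future work. For SGD with momentum, a careful analysis removes $\beta_1$ from the leading term \cite{liu}. This suggests the following question.

\begin{center}
\emph{Is the cost of momentum in the analysis of Adam real, and if so, how large is it?}
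\end{center}

We show that the cost is real and that its order is $(1-\beta_1)^{-1/2}$. Our contributions are as follows.
\begin{itemize}
\item We improve the main theorem of \cite{wang}. The coefficient of $L\eta$ drops from $(1-\beta_1)^{-3}$ to $(1-\beta_1)^{-1/2}$, and the term $\sigma_0\sqrt{1-\beta_2}$ loses its dependence on $\beta_1$ (Theorem~\ref{thm:main}).
\item We prove a lower bound for Adam with a small initial conditioner that holds for every learning rate (Theorem~\ref{thm:lower}). It matches the upper bound in $\beta_1,d,L,\Delta,\sigma_0$ and $\eps$ simultaneously (Corollary~\ref{cor}).
\item For the hyperparameters of \cite[Theorem 2]{wang}, where the initial conditioner is a constant, we remove $\beta_1$ from the leading term and allow $1-\beta_1$ to be of order $T^{-1/2}$ (Theorem~\ref{thm:warm}).
\end{itemize}

\textbf{Organization of this paper.} Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:rel} reviews earlier bounds. Section~\ref{sec:main} gives the general upper bound. Section~\ref{sec:gap} gives the lower bound and the resulting complexities, and Section~\ref{sec:lim} lists limitations. Full proofs are in the appendices.

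\section{Preliminary}\label{sec:pre}

We study the same form of Adam as \cite{wang}, with no bias correction and no stabilizing constant. Start from $w_1\in\R^d$, $m_0=0$, and a conditioner whose coordinates all equal $\nu_0>0$. For $t=1,\dots,T$, query a stochastic gradient $g_t$ at $w_t$ and set, coordinate-wise,
\[
\nu_t=\beta_2\nu_{t-1}+(1-\beta_2)g_t^2,\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad w_{t+1}=w_t-\eta\frac{m_t}{\sqrt{\nu_t}}.
\]
Here $\eta>0$, $0\le\beta_1<1$ and $0<\beta_2<1$. The output is $w_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

\textbf{Notations.} Throughout,
\[
n=\frac1{1-\beta_1},\qquad \delta=1-\beta_2,\qquad G_t=\nabla f(w_t),\qquad u_t=\frac{m_t}{\sqrt{\nu_t}}.
\]
We write $\E_t$ for expectation given $g_1,\dots,g_{t-1}$, and
\[
\av{X}=\frac1{dT}\sum_{t=1}^T\sum_{i=1}^d\E X_{t,i}
\]
for the average over time, coordinates and randomness. Thus $\E\|\nabla f(w_\tau)\|_1=d\av{|G|}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants, and $C$ is a universal constant that may change from line to line.

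\begin{assumption}[Objective function]\label{as:f}
The function $f:\R^d\to[0,\infty)$ has an $L$-Lipschitz gradient in the Euclidean norm, and $f(w_1)\le\Delta$, where $L,\Delta>0$.
\end{assumption}

\begin{assumption}[Stochastic oracle]\label{as:g}
Each $g_t$ is a function of $w_t$ and a fresh i.i.d.\ seed. It satisfies $\E_tg_t=G_t$ and $\E_tg_{t,i}^2\le\sigma_0^2+\sigma_1^2G_{t,i}^2$ for all $i$, where $\sigma_0\ge0$ and $\sigma_1\ge1$.
\end{assumption}

These are the assumptions of \cite{wang}. The case $\sigma_1=1$ is bounded variance. A value $\sigma_1<1$ would force a bounded gradient and can be raised to $1$.

\textbf{Iteration complexity.} We measure stationarity in the $\ell_1$ norm, as the proofs in \cite{wang} do. Upper bounds then hold for the Euclidean norm too.

\begin{definition}\label{def}
Fix $d,L,\Delta,\sigma_0$ and $\sigma_1=1$, and let $c_0$ be the constant in Theorem~\ref{thm:lower}. Then $\mathcal C_\eps(\beta_1,\nu_0)$ is the least $T$ for which some $\eta>0$ and some $\beta_2$ with $1/T\le1-\beta_2\le c_0(1-\beta_1)$ give $\E\|\nabla f(w_\tau)\|_1\le\eps$ on every instance satisfying Assumptions~\ref{as:f} and~\ref{as:g}.
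\end{definition}

Unlike the definition in \cite{wang}, this one lets the hyperparameters depend on the constants of the class but not on the individual instance.

\section{Related works: existing bounds do not determine the cost of momentum}\label{sec:rel}

One line of work treats $\beta_1$ as a constant. D\'efossez et al.\ \cite{defossez} track it explicitly. Assuming almost surely bounded stochastic gradients, they obtain a bound on the squared gradient norm that scales as $(1-\beta_1)^{-1}$. This is the best dependence we know of among bounds that depend only logarithmically on the smallest possible denominator. Analyses after \cite{wang} weaken the smoothness or noise assumptions, or give high-probability bounds \cite{hong,zhangzou,jin}. Zhang et al.\ \cite{zhang26} study which pairs $(\beta_1,\beta_2)$ converge on finite sums. These works do not aim at the optimal dependence on $\beta_1$.

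A second line obtains the order $\eps^{-4}$ with $\beta_1$ close to $1$, using a stabilizing constant that bounds the denominator from below \cite{guo,lirakhlin,liadamw}. In particular, Li, Dong and Lin \cite{liadamw} obtain an $\ell_1$ rate analogous to that of SGD, under bounded variance and with a stabilizer at the noise level. Their result is the closest to Theorem~\ref{thm:warm}, which allows affine variance and covers a whole interval of $\beta_1$ with one choice of $(\eta,\beta_2)$. Optimal rates are also known for a version of Adam with one conditioner shared by all coordinates \cite{wang24}. Theorem~\ref{thm:lower} shows that coordinate-wise Adam with a small denominator behaves differently.

Lower bounds for all first-order methods \cite{arjevani} do not involve $\beta_1$. Lower bounds specific to Adam concern, for example, divergence \cite{reddi,zhang26}, second-moment memory \cite{kim} and the confidence level \cite{jin}. We know of none that determines the factor that momentum contributes to the $\eps^{-4}$ term.

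\section{Convergence analysis of Adam with the sharp momentum dependence}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:g} hold, and suppose that
\begin{equation}\label{eq:cond}
8\sigma_1^2(1-\beta_2)\le1-\beta_1.
\end{equation}
Define
\[
B=\frac{\Delta}{d\eta T}+\frac{\sigma_1^2L\eta}{\sqrt{1-\beta_1}}+\sigma_0\sqrt{1-\beta_2},\qquad
\tB=B\left(1+\frac1{\delta T}\ln\Big(e+\frac{\sigma_0+(n+\sigma_1^2)B}{\sqrt{\nu_0}}\Big)\right).
\]
Then
\begin{equation}\label{eq:main}
\frac1d\,\E\|\nabla f(w_\tau)\|_1\lesssim\sqrt{\tB\Big(\sigma_0+\frac{\sqrt{\nu_0}}{1+\delta T}\Big)}+(\sigma_1+\sqrt n)\,\tB .
\end{equation}
\end{theorem}

\subsection{Discussion on Theorem \ref{thm:main}}

\textbf{Required conditions.} Theorem 1 of \cite{wang} requires $\beta_1\le\sqrt{\beta_2}-8\sigma_1^2(1-\beta_2)\beta_2^{-2}$, which implies \eqref{eq:cond}. We also allow $\sigma_0=0$, where the bound of \cite{wang} is infinite.

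\textbf{Dependence over $\beta_1$.} For $\beta_1\ge1/2$, the quantity that plays the role of $B$ in \cite[Theorem 1]{wang} has order
\[
\frac{\Delta}{d\eta T}+n^3L\eta+n^2\sigma_0\sqrt\delta+\frac{n^4\sigma_1^4dL^2\eta^2}{\sigma_0\sqrt\delta}.
\]
Its last two terms sum to at least $2n^3\sigma_1^2\sqrt d\,L\eta$. Theorem~\ref{thm:main} replaces $n^3\sqrt d$ by $\sqrt n$, and replaces the coefficient $n^2$ of $\sigma_0\sqrt\delta$ by $1$. The first term of \eqref{eq:main} dominates once $\tB\le\sigma_0/(n+\sigma_1^2)$.

\textbf{Dependence over $T$ and $\nu_0$.} The logarithm stays bounded as $T\to\infty$ whenever $B$ does. Hence $\eta=\Theta(T^{-1/2})$ and $\delta=\Theta(1/T)$ give the rate $O(T^{-1/4})$ directly, with no separate argument to remove a factor $\ln T$. A small $\nu_0$ enters only through the logarithm.

\subsection{Proof sketch of Theorem \ref{thm:main}}

By the descent lemma, it suffices to bound $\av{Gm/\sqrt\nu}$ from below. We describe the case $\sigma_1=1$ and omit the terms involving $\sigma_0\sqrt\delta$. The proof is in Appendix~\ref{app:main}.

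\textbf{Challenge I: the gradient moves while momentum remembers it.} This lag costs $n\av{|G_t-G_{t-1}|\,|u_{t-1}|}$, which can be of order $nL\eta$. Averaging shrinks the noise in $m_t$ by a factor $\sqrt n$. It does not shrink $u_t$ in a coordinate whose gradient is tiny and steady.

\textbf{Solution to Challenge I.} In the analysis only, replace $1/\sqrt\nu$ by $r=1/(\sqrt\nu+\theta)$. With $A\approx\av{rG^2}$, we show that $\av{r^2m^2}\lesssim1/n+A/\theta$. The lag then costs $\sqrt nL\eta+n^2L^2\eta^2/\theta$ (Lemma~\ref{lem:floor}). This calls for the large floor $\theta\approx n^{3/2}L\eta$.

\textbf{Challenge II: remove the floor.} Bounding $\av{(1/\sqrt\nu-r)Gm}$ in absolute value costs $\theta$, which loses more than we gained.

\textbf{Solution to Challenge II.} This term is almost non-negative. With $g$ in place of $G$, it is non-negative on every sample path, by the energy inequality for the heavy ball (see \cite{barakat} for its use with Adam). The current noise enters $m_t$ with weight $1/n$, so passing from $g$ back to $G$ costs only $\theta/n$ (Lemma~\ref{lem:cheap}). Balancing $\theta/n$ against $n^2L^2\eta^2/\theta$ gives $\sqrt nL\eta$. This is the main new step of the upper bound.

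\textbf{Challenge III: pass from $A$ to the gradient norm.} This needs a bound on $\av{\sqrt\nu}$.

\textbf{Solution to Challenge III.} We adapt the comparison sequence of \cite{wang} (Lemma~\ref{lem:convert}). We also borrow the surrogate conditioner $\beta_2\nu_{t-1}$ from \cite{zaheer}, and the telescoping treatment of affine noise from \cite{wangada,wang}.

\section{Gap-closing bounds on the iteration complexity of Adam}\label{sec:gap}

Let
\[
T_\star=\frac{d^3L\Delta\sigma_0^2}{\sqrt{1-\beta_1}\;\eps^4}.
\]

\begin{theorem}\label{thm:lower}
There is a universal $c_0\in(0,1/8]$ with the following property. Let $d\ge4$, and suppose that
\begin{gather*}
0<\eps\le c_0(1-\beta_1)\min\{d\sigma_0,\sqrt{dL\Delta}\},\qquad T\le c_0T_\star,\\
\delta\le c_0(1-\beta_1),\qquad \nu_0\le\delta\sigma_0^2\min\Big\{\Big(\frac{\eps}{d\sigma_0}\Big)^4,\frac1{8T}\Big\}.
\end{gather*}
Then for every $\eta>0$ there is an instance satisfying Assumptions~\ref{as:f} and~\ref{as:g} with $\sigma_1=1$ on which $\E\|\nabla f(w_t)\|_1>\eps$ for all $t\le T$.
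\end{theorem}

\textbf{Idea of the construction.} Four coordinates suffice. The first is a clock. Once every $\Theta(n)$ steps, the oracle gives a second coordinate, the engine, a kick of random sign. The engine then coasts at speed about $\eta/\sqrt n$. A third coordinate, the memory, receives tiny gradients and so moves at full speed $\eta$. It records the sign of the kick at distance about $n\eta$.

The two possible trajectories are now far apart. A smooth objective can therefore oppose the engine's motion with a gradient of size $Ln\eta$ on both of them. The engine climbs, and the function value rises by about $L\eta^2\sqrt n$ per step. This pays for a fourth coordinate that descends a slope $\eps$ at the rate $\eta\eps^2/\sigma_0$. Adam thus needs $\eta\lesssim\eps^2/(L\sigma_0\sqrt n)$, and such a learning rate is too small to finish early. The mechanism resembles Maxwell's demon. The proof is in Appendix~\ref{app:lower}.

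\begin{corollary}\label{cor}
Let $d$ and $\eps$ be as in Theorem~\ref{thm:lower}, and put $\Lambda=\ln(e+\sigma_0/\sqrt{\nu_0})$. If $\nu_0\le\sigma_0^2/(8T_\star^2)$ and $L\Delta\ge\sqrt{1-\beta_1}\,d\sigma_0^2\Lambda$, then
\[
\mathcal C_\eps(\beta_1,\nu_0)\asymp\frac{d^3L\Delta\sigma_0^2}{\sqrt{1-\beta_1}\;\eps^4}.
\]
\end{corollary}

\begin{proof}
The last hypothesis says $T_\star\ge\Lambda(d\sigma_0/\eps)^4$. So the condition on $\nu_0$ in Theorem~\ref{thm:lower} holds whenever $T\le c_0T_\star$ and $\delta\ge1/T$. This gives the lower bound.

For the upper bound take $T=\lceil KT_\star\rceil$ with $K\ge1$, $\delta=\Lambda/T$ and $\eta=(\Delta/(dLT\sqrt n))^{1/2}$. Then $1/T\le\delta\le(\eps/d\sigma_0)^4\le c_0/n$ and $B\le3\eps^2/(d^2\sigma_0\sqrt K)$. It follows that $(n+1)B\le\sigma_0$ and $\tB\le3B$. Since $\sqrt{\nu_0}\le\sigma_0$, Theorem~\ref{thm:main} gives $\E\|\nabla f(w_\tau)\|_1\lesssim d\sqrt{\sigma_0B}\lesssim\eps K^{-1/4}$. Choose $K$ large.
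\end{proof}

For example, fix $d,L,\Delta,\sigma_0$ and take $\eps=(1-\beta_1)^2$ and $\nu_0=\sigma_0^2/(8T_\star^2)$. The hypotheses then hold for all $\beta_1$ close to $1$. Hence the exponent $1/2$ in the definition of $B$ cannot be lowered.

\textbf{Comparison with SGD.} The total variance is at most $d\sigma_0^2$, and $\|\cdot\|_1\le\sqrt d\|\cdot\|_2$. In this range of $\eps$, SGD therefore needs $O(d^3L\Delta\sigma_0^2\eps^{-4})$ iterations \cite{ghadimi}. Adam's complexity exceeds this by the factor $(1-\beta_1)^{-1/2}$.

\textbf{A constant initial conditioner.} The construction needs coordinates that move quickly under tiny gradients. A conditioner that stays bounded below rules this out.

\begin{theorem}\label{thm:warm}
There is a universal $c_1\in(0,1]$ with the following property. Let Assumptions~\ref{as:f} and~\ref{as:g} hold. Take $\eta=a/\sqrt T$ and $\beta_2=1-b/T$ with $a,b>0$, put $\phi=e^{-b}\sqrt{\nu_0}$, and suppose that
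\[
1-\beta_1\ge\sigma_1^2\max\Big\{\frac{8b}T,\frac{La}{c_1\phi\sqrt T}\Big\}.
\]
Then $\frac1d\E\|\nabla f(w_\tau)\|_1\lesssim\sqrt{\tB'(\sigma_0+\sqrt{\nu_0})}+\sigma_1\tB'$, where
\[
B'=\frac1{\sqrt T}\Big(\frac{\Delta}{da}+La\Big)+\frac{\sigma_1^4L^2a^2+\sigma_0^2b}{(1-\beta_1)\phi T},\qquad
\tB'=B'\Big(1+\frac1b\ln\Big(e+\frac{\sigma_0+\sigma_1^2B'}{\sqrt{\nu_0}}\Big)\Big).
\]
\end{theorem}

The rate is $O(T^{-1/4})$ uniformly over this range of $\beta_1$. By contrast, \cite[Theorem 2]{wang} keeps $\beta_1/\sqrt{\beta_2}$ fixed, and its constant diverges as that ratio tends to $1$. If $(1-\beta_1)\sqrt T\to\infty$ and $\sigma_0>0$, then $\nu_0=\sigma_0^2$, $b=1$ and $a=\sqrt{\Delta/(dL)}$ give
\[
\E\|\nabla f(w_\tau)\|_1\le(C+o(1))\big(d^3L\Delta\sigma_0^2/T\big)^{1/4}.
\]
This leading term depends on neither $\beta_1$ nor $\sigma_1$.

\section{Limitations}\label{sec:lim}

\textbf{Range of tightness.} The bounds match under the hypotheses of Corollary~\ref{cor} and for the range of $\beta_2$ in Definition~\ref{def}. We do not claim that the dependence on $\sigma_1$, the logarithm, or the second term of \eqref{eq:main} is optimal. Tightness in $d$ refers to the $\ell_1$ norm.

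\textbf{Worst-case nature.} The hard instance depends on the hyperparameters, and our constant $c_0$ is very small. Theorem~\ref{thm:lower} fixes the exponent as $\beta_1\to1$, but it makes no useful numerical prediction at $\beta_1=0.9$. It leaves room for benefits of momentum under further assumptions.

\begin{thebibliography}{99}\small
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math.\ Program.}, 2023.
\bibitem{barakat} A.~Barakat, P.~Bianchi. Convergence and dynamical behavior of the Adam algorithm for nonconvex stochastic optimization. \emph{SIAM J.\ Optim.}, 2021.
\bibitem{defossez} A.~D\'efossez, L.~Bottou, F.~Bach, N.~Usunier. A simple convergence proof of Adam and Adagrad. \emph{TMLR}, 2022.
\bibitem{drori} Y.~Drori, O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020.
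\bibitem{ghadimi} S.~Ghadimi, G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J.\ Optim.}, 2013.
\bibitem{guo} Z.~Guo, Y.~Xu, W.~Yin, R.~Jin, T.~Yang. A novel convergence analysis for algorithms of the Adam family. arXiv preprint, 2021.
\bibitem{hong} Y.~Hong, J.~Lin. On convergence of Adam for stochastic optimization under relaxed assumptions. arXiv:2402.03982.
\bibitem{jin} R.~Jin, D.~Cheng, L.~Chen, J.~Luo, H.~Zhou, Y.~Zhang. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787.
\bibitem{kim} J.~Kim. Second-moment memory in coordinatewise Adam. arXiv:2608.15824.
\bibitem{kingma} D.~Kingma, J.~Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{liadamw} H.~Li, Y.~Dong, Z.~Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. arXiv:2505.11840.
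\bibitem{lirakhlin} H.~Li, A.~Rakhlin, A.~Jadbabaie. Convergence of Adam under relaxed assumptions. \emph{NeurIPS}, 2023.
\bibitem{liu} Y.~Liu, Y.~Gao, W.~Yin. An improved analysis of stochastic gradient descent with momentum. \emph{NeurIPS}, 2020.
\bibitem{reddi} S.~Reddi, S.~Kale, S.~Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
\bibitem{taylor} A.~Taylor, J.~Hendrickx, F.~Glineur. Exact worst-case performance of first-order methods for composite convex optimization. \emph{SIAM J.\ Optim.}, 2017.
\bibitem{wang} B.~Wang, J.~Fu, H.~Zhang, N.~Zheng, W.~Chen. Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. \emph{NeurIPS}, 2023. arXiv:2310.17998.
\bibitem{wangada} B.~Wang, H.~Zhang, Z.-M.~Ma, W.~Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. \emph{COLT}, 2023.
\bibitem{wang24} B.~Wang, H.~Zhang, Q.~Meng, R.~Sun, Z.-M.~Ma, W.~Chen. On the convergence of Adam under non-uniform smoothness: Separability from SGDM and beyond. arXiv preprint, 2024.
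\bibitem{zaheer} M.~Zaheer, S.~Reddi, D.~Sachan, S.~Kale, S.~Kumar. Adaptive methods for nonconvex optimization. \emph{NeurIPS}, 2018.
\bibitem{zhangzou} Q.~Zhang, Y.~Zhou, S.~Zou. Convergence guarantees for RMSProp and Adam in generalized-smooth non-convex optimization with affine noise variance. \emph{TMLR}, 2025.
\bibitem{zhang26} Y.~Zhang, B.~Li, C.~Chen, Z.-Q.~Luo, R.~Sun. Adam converges without any modification on update rules. arXiv:2603.02092.
\end{thebibliography}

\appendix

\section{Auxiliary lemmas}\label{app:aux}

In Appendices~\ref{app:aux}--\ref{app:warm} we assume \eqref{eq:cond}, that is, $n\delta\sigma_1^2\le1/8$. In particular $\delta\le1/8$ and $\beta_1^2/\beta_2\le\beta_1$. We drop the coordinate index. Put $\xi_t=g_t-G_t$, $H_t=(\sigma_0^2+\sigma_1^2G_t^2)^{1/2}$, $G_0=0$, $D_1=0$, and $D_t=G_t-G_{t-1}$ for $t\ge2$. Define
\[
U=1+\av{g^2/\nu},\qquad S=\av{D^2},\qquad \cE=n^2\sigma_1^4S+n\delta\sigma_0^2U+\frac{2n\sigma_1^2L\Delta}{dT}.
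\]
Assumption~\ref{as:f} and the descent lemma give
\begin{equation}\label{eq:descent}
\|\nabla f(w_1)\|^2\le2L\Delta,\qquad S\le L^2\eta^2\av{u^2},\qquad \av{Gu}\le\frac\Delta{d\eta T}+\frac{L\eta}2\av{u^2}.
\end{equation}
The first lemma is standard; see \cite{defossez,wang}.

\begin{lemma}\label{lem:basic}
(a) $m_t^2\le\nu_t/(n\delta)$.
(b) If $0<p_t\le p_{t-1}/\beta_2$, then $\av{pm^2}\le\frac87\av{pg^2}$. In particular $\av{u^2}\le\frac87U$.
(c) $\sum_{t\le T}g_t^2/\nu_t\le2T+\delta^{-1}\ln(\nu_T/\nu_0)$.
\end{lemma}

\begin{proof}
For (a), Cauchy--Schwarz gives $m_t^2\le n^{-2}\sum_{k<t}(\beta_1^2/\beta_2)^k\sum_{k<t}\beta_2^kg_{t-k}^2\le\nu_t/(n\delta)$. For (b), multiply $m_t^2\le\beta_1m_{t-1}^2+g_t^2/n$ by $p_t$, sum, and use $1-\beta_1/\beta_2\ge1/n-\delta\ge7/(8n)$. For (c), use $\delta g_t^2/\nu_t=1-\beta_2\nu_{t-1}/\nu_t\le\ln(\nu_t/\nu_{t-1})-\ln\beta_2$ and $-\ln\beta_2\le2\delta$.
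\end{proof}

By (a), the iterates and true gradients up to time $T$ are bounded by deterministic constants. Also $\nu_t\ge\beta_2^T\nu_0$. So all averages below are finite.

Call $p:(0,\infty)\to(0,\infty)$ a \emph{weight} if $p(x)$ is non-increasing and $xp(x)$ is non-decreasing. Set $p_t=p(\nu_t)$, $\tilde p_t=p(\beta_2\nu_{t-1})$ and $\rho_t=1-p_t/\tilde p_t$. Then $\tilde p_t$ is known before step $t$, and
\begin{equation}\label{eq:weight}
p_t\le\tilde p_t,\qquad \beta_2\tilde p_t\le p_{t-1}\le\tilde p_t,\qquad 0\le\rho_t\le\delta g_t^2/\nu_t\le1.
\end{equation}
Two consequences will be used repeatedly:
\begin{equation}\label{eq:cs}
\av{\beta_1^2\tilde p_tm_{t-1}^2}\le\beta_1\av{pm^2},\qquad
\E_t[\rho_t|X|]\le\E_t[\sqrt{\rho_t}\,|X|]\le H_t\sqrt{\E_t\rho_t}\quad\text{for }X\in\{g_t,\xi_t\}.
\end{equation}
Let $p_{\max}$ be a deterministic upper bound on $\tilde p_t$ for $t\le T$, and define
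\[
A(p)=\av{\tilde pG^2},\qquad V(p)=\av{\tilde pH^2\rho},\qquad Q(p)=\av{\tilde p_t(G_t^2-\beta_2G_{t-1}^2)_+}.
\]

\begin{lemma}\label{lem:V}
For every weight $p$, we have $\max\{nV(p),nQ(p)\}\le A(p)/7+56\,p_{\max}\cE$.
\end{lemma}

\begin{proof}
We have $\sum_{t\le T}p_tG_t^2\ge\sum_{t\le T}p_{t-1}G_{t-1}^2\ge\beta_2\sum_{t\le T}\tilde p_tG_{t-1}^2$. Hence $\av{(\tilde p-p)G^2}\le Q(p)$, and \eqref{eq:weight} gives
\[
V(p)\le p_{\max}\delta\sigma_0^2U+\sigma_1^2Q(p).
\]
For $t\ge2$, $G_t^2-\beta_2G_{t-1}^2\le\delta G_t^2+2|G_t||D_t|$. Treating $t=1$ by \eqref{eq:descent}, we obtain
\[
Q(p)\le\delta A(p)+2\sqrt{A(p)p_{\max}S}+2p_{\max}L\Delta/(dT).
\]
Multiply by $n\sigma_1^2$. The first term becomes at most $A(p)/8$, and the second at most $A(p)/56+56p_{\max}n^2\sigma_1^4S$. Both claims follow, since $\sigma_1\ge1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

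For $\theta\ge0$ let $r(x)=1/(\sqrt x+\theta)$. Both $r$ and $r^2$ are weights. Write $A=A(r)$ and $M=\av{r^2m^2}$.

\subsection{Three lemmas}

\begin{lemma}[The floored dynamics]\label{lem:floor}
For every $\theta\ge0$,
\begin{align}
M&\lesssim r_{\max}A+(U+r_{\max}^2\cE)/n,\label{eq:M}\\
\av{rGm}&\ge A/4-n\sqrt{SM}-Cr_{\max}\cE.\label{eq:rGm}
\end{align}
\end{lemma}

\begin{proof}
Take $p=r^2$ and expand $p_tm_t^2=p_t(\beta_1m_{t-1}+g_t/n)^2$. We have $\E_t[p_tg_t]=\tilde p_t(G_t-\E_t[\rho_tg_t])$ and $p_t\le1/\nu_t$. So \eqref{eq:cs} and Cauchy--Schwarz give
\[
M\le\beta_1M+\frac2n\sqrt M\big(\sqrt{A(p)}+\sqrt{V(p)}\big)+\frac U{n^2}.
\]
Thus $M\lesssim A(p)+V(p)+U/n$. Lemma~\ref{lem:V} and $A(r^2)\le r_{\max}A$ give \eqref{eq:M}.

Now take $p=r$ and let $X_t=r_tG_tm_t$, with $X_0=0$. Since $r_t=\tilde r_t(1-\rho_t)$,
\[
\E X_t=\beta_1\E X_{t-1}+\tfrac1n\E[\tilde r_tG_t^2]+\E R_t,
\]
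where
\[
R_t=\beta_1r_{t-1}D_tm_{t-1}+\beta_1(\tilde r_t-r_{t-1})G_tm_{t-1}-\tilde r_t\rho_tG_tm_t.
\]
Solving the recursion gives
\[
\sum_{t\le T}\E X_t=\sum_{t\le T}(1-\beta_1^{T-t+1})\,\E[\tilde r_tG_t^2+nR_t].
\]
Since $\tilde r_{t-1}\ge\beta_2\tilde r_t$ for $t\ge2$, on every path
\[
\sum_{t\le T}\beta_1^{T-t+1}\tilde r_tG_t^2\le n\max_{t\le T}\tilde r_tG_t^2\le n\sum_{t\le T}\tilde r_t(G_t^2-\beta_2G_{t-1}^2)_+ .
\]
Therefore $\av{rGm}\ge A-nQ(r)-n\av{|R|}$. We bound the three contributions to $n\av{|R|}$.

The first is at most $n\sqrt{SM}$.

For the second, $0\le\tilde r_t-r_{t-1}\le\delta\tilde r_t$, so it is at most $n\delta\sqrt{A\av{rm^2}}$. Lemma~\ref{lem:basic}(b) gives $\av{rm^2}\le\frac87(\sigma_1^2A+\sigma_0^2r_{\max})$. By \eqref{eq:cond}, the contribution is at most $\sqrt{A(A/56+r_{\max}\cE)}$.

For the third, Lemma~\ref{lem:basic}(a) and \eqref{eq:weight} give $\rho_t|m_t|\le\sqrt{\rho_t/n}\,|g_t|$. By \eqref{eq:cs}, the contribution is at most $\sqrt{A\cdot nV(r)}$.

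Apply Lemma~\ref{lem:V} to $nQ(r)$ and $nV(r)$. Because $\frac17+\frac1{\sqrt{56}}+\frac1{\sqrt7}<\frac23$, we obtain
\[
\av{rGm}\ge A/3-n\sqrt{SM}-C\sqrt{Ar_{\max}\cE}-Cr_{\max}\cE.
\]
Young's inequality gives \eqref{eq:rGm}.
\end{proof}

\begin{lemma}[Removing the floor]\label{lem:cheap}
Let $B$ be as in Theorem~\ref{thm:main} and let $\theta=2nB$. Then $\cE\lesssim nB^2U$ and
\[
\av{Gu}\ge\av{rGm}-CBU.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:descent} and Lemma~\ref{lem:basic}(b), $S\le\frac87L^2\eta^2U$. Also $2\sigma_1^2L\Delta/(dT)=2(\sigma_1^2L\eta)\cdot\Delta/(d\eta T)\le B^2$. This proves the bound on $\cE$.

Let $s(x)=1/(\sqrt x+B)$ and split
\[
\frac1{\sqrt{\nu_t}}-r_t=\frac{Bs_t}{\sqrt{\nu_t}}+(s_t-r_t).
\]

\emph{The first part.} Consider the weight $s^2$. From $G_t=\E_t[(1-\rho_t)g_t]+\E_t[\rho_tg_t]$ we get
\[
G_t^2\le2\E_t[(1-\rho_t)g_t^2]+2H_t^2\E_t\rho_t.
\]
Multiply by $\tilde s_t^2$ and average. By Lemma~\ref{lem:V},
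\[
A(s^2)\le2U+2V(s^2)\le2U+\tfrac27A(s^2)+112\,\cE/(nB^2).
\]
Hence $A(s^2)\lesssim U$, and the first part satisfies $|\av{BsGu}|\le B\sqrt{A(s^2)\av{u^2}}\lesssim BU$.

\emph{The second part.} The function $p=s-r=(\theta-B)sr$ is a weight, with $p\le1/B$ and $p\le\theta s^2$. So $A(p)\lesssim\theta U$, and Lemma~\ref{lem:V} gives $V(p)\lesssim BU$. Write
\[
G_tm_t=g_tm_t-\beta_1\xi_tm_{t-1}-\xi_tg_t/n.
\]
Since $g_t=n(m_t-\beta_1m_{t-1})$, we have $g_tm_t\ge\frac n2(m_t^2-\beta_1^2m_{t-1}^2)$. With \eqref{eq:cs}, this gives
\[
\av{pgm}\ge\tfrac n2(1-\beta_1)\av{pm^2}=\tfrac12\av{pm^2}.
\]
Next, $\E_t[p_t\xi_t]=-\tilde p_t\E_t[\rho_t\xi_t]$, so \eqref{eq:cs} also gives
\[
|\av{\beta_1p_t\xi_tm_{t-1}}|\le\sqrt{\av{pm^2}V(p)}\le\tfrac12\av{pm^2}+\tfrac12V(p).
\]
Finally, $\xi_tg_t\le2g_t^2+G_t^2$, so $\av{p\xi g}/n\le(\theta/n)(2U+A(s^2))\lesssim BU$. Combining the three estimates gives $\av{pGm}\ge-CBU$.
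\end{proof}

\begin{lemma}[Conversion to the gradient norm]\label{lem:convert}
Let $\theta\ge0$ and $F>0$, and suppose that $A\le C_0FU$ for a universal constant $C_0$. Put
\[
\widetilde F=F\Big(1+\frac1{\delta T}\ln\Big(e+\frac{\sigma_0+\theta+\sigma_1^2F}{\sqrt{\nu_0}}\Big)\Big).
\]
Then $\av{|G|}^2\lesssim\widetilde F\big(\sigma_0+\theta+\sqrt{\nu_0}/(1+\delta T)+\sigma_1^2\widetilde F\big)$.
\end{lemma}

\begin{proof}
Let $v_t=\sqrt{\nu_t+\theta^2}$, so that $v_t^2=\beta_2v_{t-1}^2+\delta(g_t^2+\theta^2)$. Let $\alpha_t=\sigma_1^2G_t^2/H_t^2$, with $\alpha_t=0$ if $H_t=0$. Define $\bar v_t>0$ by
\[
\bar v_0=v_0,\qquad \bar v_t^2=\beta_2\bar v_{t-1}^2+\delta\big((1-\alpha_t)g_t^2+\theta^2\big).
\]
Then $\bar v_t\le v_t$. Since $\E_t[(1-\alpha_t)g_t^2]\le\sigma_0^2$, we also have $\E\bar v_t\le\beta_2^{t/2}\sqrt{\nu_0}+\sigma_0+\theta$. Moreover,
\[
v_t-\sqrt{\beta_2}\,v_{t-1}=\frac{\delta(g_t^2+\theta^2)}{v_t+\sqrt{\beta_2}\,v_{t-1}}\le\bar v_t-\sqrt{\beta_2}\,\bar v_{t-1}+\sqrt2\,\delta\,\tilde r_t\alpha_tg_t^2 .
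\]
Sum this recursion for $v_t-\bar v_t$, using $\E_t[\alpha_tg_t^2]\le\sigma_1^2G_t^2$ and $1-\sqrt{\beta_2}\ge\delta/2$. We get
\begin{equation}\label{eq:v}
\av v\lesssim\sigma_0+\theta+\frac{\sqrt{\nu_0}}{1+\delta T}+\sigma_1^2A,\qquad
\frac1d\sum_i\E v_{T,i}\le\sqrt{\nu_0}+\sigma_0+\theta+\sqrt2\,\delta T\sigma_1^2A.
\end{equation}
Let $Z=\sqrt{\nu_0}+\sigma_0+\theta+6C_0\sigma_1^2F$. We have $\ln(\nu_T/\nu_0)\le2\ln(Z/\sqrt{\nu_0})+2(v_T/Z-1)$. So Lemma~\ref{lem:basic}(c) and \eqref{eq:v} give
\[
U\le3+\frac{2\ln(Z/\sqrt{\nu_0})}{\delta T}+\frac{3\sigma_1^2A}Z .
\]
The last term is at most $U/2$. Hence $A\le C_0FU\lesssim\widetilde F$. Finally, Cauchy--Schwarz gives $\av{|G|}^2\le A\av{1/\tilde r}\le\sqrt2A\av v$, and \eqref{eq:v} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Take $\theta=2nB$ and $r_{\max}=1/\theta$. By Lemma~\ref{lem:cheap}, $n^2S\le\cE\lesssim nB^2U$. So $r_{\max}\cE\lesssim BU$, and \eqref{eq:M} gives $M\lesssim(A/B+U)/n$. Therefore
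\[
n\sqrt{SM}\lesssim\sqrt{BU\,A}+BU.
\]
By \eqref{eq:descent}, $\av{Gu}\lesssim BU$. Lemma~\ref{lem:cheap} and \eqref{eq:rGm} now give $A\lesssim BU+\sqrt{BU\,A}$, and hence $A\lesssim BU$. Lemma~\ref{lem:convert} with $F=B$ yields \eqref{eq:main}. \qed

\section{Proof of Theorem \ref{thm:warm}}\label{app:warm}

Condition \eqref{eq:cond} holds by hypothesis. Take $\theta=0$, so that $M=\av{u^2}$ and $S\le L^2\eta^2M$. Since $\beta_2^T\nu_0\ge e^{-2b}\nu_0=\phi^2$, we may take $r_{\max}=1/\phi$. Let $\omega=n\sigma_1^2L\eta/\phi\le c_1$. Then
\[
\frac{\cE}\phi\le\omega^2\phi M+\frac{n\delta\sigma_0^2U}\phi+\frac{2\omega\Delta}{d\eta T}\le\omega^2\phi M+2B'U.
\]
If $c_1$ is small, the term $\omega^2M/n$ in \eqref{eq:M} can be absorbed into the left side. This gives
\[
M\lesssim A/\phi+(U+B'U/\phi)/n.
\]
By \eqref{eq:descent} and \eqref{eq:rGm}, $A\lesssim B'U+\kappa M$ with $\kappa=nL\eta+\omega^2\phi$. Here $\kappa\le2\omega\phi$, and $\kappa/n=L\eta+n\sigma_1^4L^2\eta^2/\phi\le B'$. Thus $A\lesssim B'U+\omega A$, and $A\lesssim B'U$ if $c_1$ is small. Apply Lemma~\ref{lem:convert} with $F=B'$. \qed

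\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Symbols introduced in this appendix are local to it. We use the interpolation theorem for smooth functions \cite{taylor}, in the form of Drori and Shamir \cite{drori}, which also controls the minimum value.

\begin{lemma}[\cite{taylor,drori}]\label{lem:interp}
Suppose that finitely many triples $(w^j,G^j,f^j)\in\R^d\times\R^d\times\R$ satisfy, for all $i,j$,
\[
\Big|f^i-f^j-\tfrac12(G^i+G^j)^\top(w^i-w^j)\Big|\le\frac L4\|w^i-w^j\|^2-\frac1{4L}\|G^i-G^j\|^2 .
\]
Then there is a function $f$ with $L$-Lipschitz gradient such that $f(w^j)=f^j$ and $\nabla f(w^j)=G^j$ for all $j$, and $f\ge\min_j\big(f^j-\|G^j\|^2/(2L)\big)$.
\end{lemma}

\begin{proposition}\label{prop}
There is a universal $c>0$ with the following property. Suppose that
\[
\delta\le\frac cn,\qquad 0<\eps\le\frac cn\min\{\sigma_0,\sqrt{L\Delta}\},\qquad T\le\frac{c\sqrt nL\Delta\sigma_0^2}{\eps^4},\qquad \nu_0\le\delta\min\Big\{\frac{\eps^4}{\sigma_0^2},\frac{\sigma_0^2}{8T}\Big\}.
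\]
Then for every $\eta>0$ there is an instance on $\R^4$ with $\sigma_1=1$ on which, with probability at least $3/4$, $\partial_4f(w_t)=\eps$ for all $t\le T$.
\end{proposition}

To deduce Theorem~\ref{thm:lower}, let $N=\lfloor d/4\rfloor\in[d/7,d/4]$. For small $c_0$, the proposition applies with $(2\eps/N,\Delta/N)$ in place of $(\eps,\Delta)$. Add $N$ copies of its instance on disjoint blocks of coordinates, and give any remaining coordinates zero gradients. The sum is non-negative and $L$-smooth, and Adam treats the blocks separately. Hence $\E\|\nabla f(w_t)\|_1\ge\frac34\cdot2\eps>\eps$.

To prove the proposition, we first feed Adam a prescribed random sequence of gradients. We call the result the \emph{ideal process}. We then build an objective and an oracle that reproduce it with probability at least $3/4$. We choose large universal constants $R$, $n_0$, $K$ in this order, and finally a small $c$. Constants hidden in $\lesssim$ do not depend on these four. Let $P=\lceil(R+26)n\rceil$. For small $c$ we have $\delta P\le1/2$.

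\subsection{The ideal process}

Write $w=(z,x,y,q)$ and start at $w_1=0$. Cycle $k\ge0$ consists of the times $t=kP+j$ with $1\le j\le P$. Put
\[
e_t=\frac{\eta}{\sqrt{1-\beta_2^t}},\qquad \ell_k=ne_{kP}\quad(k\ge1),\qquad \gamma=\frac{\sigma_0}{\sqrt{8T}}.
\]
The sequence $e_t$ is non-increasing and $\sqrt t\,e_t$ is non-decreasing. Thus $\sum_{i\le t}e_i\le2te_t$ and $\ell_k\le\sqrt2\,\ell_{k+1}$.

\textbf{The clock $z$.} This coordinate always receives $-\gamma$. Any coordinate that receives only $\pm\gamma$ has $\nu_t=\gamma^2(1-\beta_2^t)+\beta_2^t\nu_0$. Since $\nu_0\le\delta\gamma^2$, it satisfies $\eta\gamma/\sqrt{\nu_t}\in[e_t/\sqrt2,e_t]$. In cycle $k\ge1$ this interval lies in $[e_{kP}/2,e_{kP}]$. The clock steps $s_t=z_{t+1}-z_t=(1-\beta_1^t)\eta\gamma/\sqrt{\nu_t}$ therefore satisfy
\begin{equation}\label{eq:clock}
s_t\ge\frac{e_t}{2n}\ \text{ for all }t,\qquad s_t\ge\frac{e_t}3\ \text{ for }t\ge n,\qquad s_t\ge\frac{e_{kP}}4\ \text{ in cycle }k\ge1.
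\end{equation}

\textbf{The slope $q$.} This coordinate receives $\sigma_0\iota_t$, where the $\iota_t\in\{\pm1\}$ are i.i.d.\ with mean $\eps/\sigma_0$.

We say that the engine is \emph{on} if
\begin{equation}\label{eq:on}
n\ge n_0\qquad\text{and}\qquad e_T\ge\frac{K\eps^2}{L\sigma_0\sqrt n}.
\end{equation}
If it is off, $x$ and $y$ receive zero gradients, and we set $\Gamma_t=Y_t=0$ below. For the rest of this subsection the engine is on. Each cycle $k\ge1$ has an independent uniform sign $\zeta_k$, drawn at its first step. Put $\zeta_0=1$.

\textbf{The memory $x$.} In cycle $0$ this coordinate receives $(-1)^t\gamma$. In cycle $k\ge1$ it receives $\gamma\operatorname{sgn}(x_t-2\zeta_k\ell_k)$, with $\operatorname{sgn}0=1$.

\begin{lemma}\label{lem:memory}
In cycle $k\ge1$, we have $\zeta_kx_t\ge\ell_k$ whenever $j>20n$.
\end{lemma}

\begin{proof}
In cycle $0$ we have $|m_t|\le\gamma/n$, so $|x_{P+1}|\le2Pe_P/n\le\ell_1$ if $n_0$ is large. Assume inductively that cycle $k$ starts with $|x|\le5\ell_k$, and write $\bar e=e_{kP}$.

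Split the cycle into maximal runs of steps on which the gradient has constant sign. Always $|m_t|\le\gamma$. At the $i$-th step of a run, the product of that sign with $m_t/\gamma$ is therefore at least $1-2\beta_1^i$. So the signed movement toward the target $2\zeta_k\ell_k$ is at least
\[
\max\{\bar e/2-2\bar e\beta_1^i,\ -\bar e\beta_1^i\}.
\]
The initial distance to the target is at most $7n\bar e$, and $\sum_{i\ge1}\beta_1^i=n-1$. Hence the first run has at most $18n+1$ steps. Each later run starts within $\bar e$ of the target and moves away from it by at most $(n-1)\bar e$. Thus $|x_t-2\zeta_k\ell_k|\le\ell_k$ for $20n<j\le P+1$. The next cycle starts with $|x|\le3\ell_k\le5\ell_{k+1}$.
\end{proof}

\textbf{The engine $y$.} Fix smooth functions $\chi,\psi:\R\to[0,1]$. The function $\chi$ is non-increasing, equals $1$ on $(-\infty,21]$ and equals $0$ on $[22,\infty)$. The function $\psi$ is supported in $[0,1]$ and equals $1$ on $[\frac14,\frac34]$. Let $h\ge\eps^2/\sigma_0$. In cycle $k\ge1$, for a number $\alpha_k\in[0,1]$, define
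\[
\mu_j=\beta_1^{j-1}\chi(j/n)-\alpha_k\psi\Big(\frac{j/n-23}R\Big),\qquad
\Gamma_t=\begin{cases}0,&j=1,\\ nh(\beta_1\mu_{j-1}-\mu_j),&j\ge2.\end{cases}
\]
The coordinate receives the kick $-\zeta_knh$ at $j=1$, and $\zeta_k\Gamma_t$ for $j\ge2$. In cycle $0$ it receives $0$, and $\Gamma_t=0$. Since $\mu_1=1$ and $\mu_P=0$, induction shows that its momentum in cycle $k\ge1$ is exactly $-\zeta_kh\mu_j$. Its conditioner does not depend on the signs.

\begin{lemma}\label{lem:engine}
If $R$ and then $n_0$ are large enough, deterministic $\alpha_k$ can be chosen so that $y_t=\zeta_kY_t$ in cycle $k$, where $Y_t$ is deterministic and vanishes at $j=1$. Moreover, in each cycle $k\ge1$:
\begin{enumerate}
\item[(a)] $|\Gamma_t|\lesssim h$ and $|\Gamma_{t+1}-\Gamma_t|\lesssim h/n$. Also $\Gamma_t=0$ unless $21n<j\le P-2n$.
\item[(b)] $|Y_{t+1}-Y_t|\le s_t$ and $|Y_t|\le\ell_k$. Also $Y_t>0$ for $2\le j\le21n$.
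\item[(c)] The partial sums of $\Gamma_t(Y_{t+1}-Y_t)$ over the cycle are non-negative, and the full sum is $\gtrsim he_{kP}\sqrt P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\chi_j$ and $\psi_j$ for the values of $\chi$ and $\psi$ that appear in $\mu_j$. For $j\ge2$,
\begin{equation}\label{eq:Gamma}
\Gamma_t=hn\beta_1^{j-1}(\chi_{j-1}-\chi_j)+\alpha_kh\big(n(\psi_j-\psi_{j-1})+\psi_{j-1}\big).
\end{equation}
First and second differences of $\chi_j$ and $\psi_j$ are $O(1/n)$ and $O(1/n^2)$. Together with the supports of $\chi'$ and $\psi$, this gives (a).

For large $n_0$, (a) shows that the $\Gamma_t^2$ in one cycle sum to at most $n^2h^2$, the square of the kick. Also $\nu_0\le\delta n^2h^2$, $\beta_2^P\ge1/2$ and $1-\beta_2^P\asymp\delta P$. Hence, throughout cycle $k$ and for any choices of the $\alpha$'s in $[0,1]$,
\[
\nu_t\asymp\delta n^2h^2\sum_{i=0}^{k-1}\beta_2^{iP}\asymp\frac{n^2h^2}P(1-\beta_2^{kP}),\qquad\text{so}\qquad
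\frac{\eta h}{\sqrt{\nu_t}}\asymp\kappa:=\frac{e_{kP}\sqrt P}n .
\]
The increments of $Y$ are $\mu_j\eta h/\sqrt{\nu_t}$. Given $\alpha_1,\dots,\alpha_{k-1}$, their sum over the cycle is continuous in $\alpha_k$ and positive at $\alpha_k=0$. Its positive part is $\lesssim\kappa n$, and its negative part has size $\gtrsim\kappa\alpha_kRn$. For large $R$, the sum therefore vanishes at some $\alpha_k\in[0,1]$ with $\alpha_k\lesssim1/R$. We make this choice, so $y$ returns to $0$.

Now $|Y_{t+1}-Y_t|\lesssim\kappa$ and $|Y_t|\lesssim\kappa n$. Since $\kappa/e_{kP}\le\sqrt{(R+27)/n}$, the bounds in (b) follow from \eqref{eq:clock} for large $n_0$. Positivity holds because $\mu_j>0$ for $j\le21n$.

For (c), the terms with $j\le23n$ involve only $\chi$ and are non-negative. For large $n_0$, $\beta_1^{46n}\gtrsim1$ and
\[
\sum_j(\chi_{j-1}-\chi_j)\chi_j=\tfrac12-\tfrac12\sum_j(\chi_{j-1}-\chi_j)^2\ge\tfrac14.
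\]
By \eqref{eq:Gamma}, these terms thus sum to $\gtrsim\kappa hn$. The terms with $j>23n$ involve only $\psi$, and their absolute values sum to $\lesssim\kappa h\alpha_k^2Rn\lesssim\kappa hn/R$. For large $R$ this is at most half of the first sum. Finally, $\kappa hn=he_{kP}\sqrt P$.
\end{proof}

We fix $h=C_1\sqrt P\,\eps^2/\sigma_0$, with $C_1\ge1$ a universal constant so large that
\begin{equation}\label{eq:work}
\sum_{t\text{ in cycle }k}\Gamma_t(Y_{t+1}-Y_t)\ge Pe_{kP}\,\eps^2/\sigma_0\qquad(k\ge1).
\end{equation}
For small $c$ we have $nh\le\sigma_0$ and $\Gamma_t^2+\eps^2\le L\Delta$.

\subsection{The assigned values stay large}

Let $W_t=\sum_{i<t}\Gamma_i(Y_{i+1}-Y_i)$ and $\Sigma_t=\sum_{i<t}s_i^2$. To a point $(z_t,x_t,\zeta_kY_t,q_t)$ of the ideal process, assign
\begin{equation}\label{eq:data}
\text{the gradient }(0,0,\zeta_k\Gamma_t,\eps)\qquad\text{and the value }f_t=\Delta+W_t+\frac L8\Sigma_t+\eps q_t .
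\end{equation}

\begin{lemma}\label{lem:value}
With probability at least $7/8$, $f_t\ge\Delta/2$ for all $t\le T$.
\end{lemma}

\begin{proof}
We first show that, for all $t\le T$,
\begin{equation}\label{eq:drift}
\frac{\eps^2}{\sigma_0}\sum_{i<t}e_i\le W_t+\frac L{16}\Sigma_t+\frac\Delta4 .
\end{equation}
If the second inequality in \eqref{eq:on} fails, the left side is at most $2Te_T\eps^2/\sigma_0\le2Kc\Delta\le\Delta/4$. Suppose that it holds. For $i\le2P$, \eqref{eq:clock} and Young's inequality give
\[
\frac{\eps^2e_i}{\sigma_0}\le\frac L{16}s_i^2+\frac{16n^2\eps^4}{L\sigma_0^2}.
\]
The last terms sum to at most $32(R+27)c^4\Delta\le\Delta/4$. For $i>2P$ there are two cases. If $n<n_0$, then $Ls_i^2/16\ge Le_ie_T/144\ge\eps^2e_i/\sigma_0$, provided $K\ge144\sqrt{n_0}$. If $n\ge n_0$, the engine is on. By \eqref{eq:work}, the contribution of cycle $k$ to $W$ covers all terms $\eps^2e_i/\sigma_0$ of cycle $k+1$. An unfinished cycle contributes a non-negative amount, by Lemma~\ref{lem:engine}(c). This proves \eqref{eq:drift}.

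The conditioner of $q$ is deterministic, and $\hat e_i:=\eta\sigma_0/\sqrt{\nu_i}\le e_i$. Expanding the momentum gives
\[
-\eps q_t\le\frac{\eps^2}{\sigma_0}\sum_{i<t}e_i+\sum_{l\ge0}(1-\beta_1)\beta_1^lN^l_t,\qquad
N_t^l=\eps\sum_{l<i<t}\hat e_i\Big(\iota_{i-l}-\frac\eps{\sigma_0}\Big).
\]
Let $Z^l=\max_{t\le T}\big(N_t^l-\frac{16\eps^2}\Delta\sum_{i<t}e_i^2\big)\ge0$. By Hoeffding's lemma, the exponential of $32/\Delta$ times the expression in parentheses is a supermartingale in $t$. Ville's inequality gives $\mathbb P(Z^l>v)\le\exp(-32v/\Delta)$ for $v\ge0$, so $\E Z^l\le\Delta/32$. By Markov's inequality, $\sum_l(1-\beta_1)\beta_1^lZ^l\le\Delta/4$ with probability at least $7/8$.

By \eqref{eq:clock}, $16\eps^2e_i^2/\Delta\le64n^2\eps^2s_i^2/\Delta\le Ls_i^2/16$ for small $c$. On the event above, \eqref{eq:drift} therefore gives $-\eps q_t\le W_t+L\Sigma_t/8+\Delta/2$.
\end{proof}

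\subsection{The objective and the oracle}

\begin{lemma}\label{lem:compat}
The finitely many triples \eqref{eq:data} that can occur at times $t\le T$ satisfy the hypothesis of Lemma~\ref{lem:interp}.
\end{lemma}

\begin{proof}
Put $\lambda=1/600$. By Lemma~\ref{lem:engine}(a), \eqref{eq:clock}, \eqref{eq:on} and the choice of $h$, a large $K$ ensures that
\begin{equation}\label{eq:lip}
|\Gamma_{t+1}-\Gamma_t|\le\lambda Ls_t,\qquad 2|\Gamma_t|\le\lambda Lne_T\qquad(t\le T).
\end{equation}
These bounds are trivial when the engine is off.

Take two points at times $t\le t'$, with signs $\zeta,\zeta'$, at Euclidean distance $\varrho$. Call the expression inside the absolute value in Lemma~\ref{lem:interp} the residual. It suffices to show that the gradients differ by at most $L\varrho/2$ and that the residual has size at most $3L\varrho^2/16$. The coordinate $q$ contributes to neither quantity.

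\emph{Case 1: $\zeta=\zeta'$, or $\Gamma_t=\Gamma_{t'}=0$.} By \eqref{eq:lip}, the gradients differ by at most $\lambda L(z_{t'}-z_t)\le\lambda L\varrho$. The residual equals
\[
\frac L8\sum_{t\le i<t'}s_i^2+\sum_{t\le i<t'}\Big(\Gamma_i-\frac{\Gamma_t+\Gamma_{t'}}2\Big)(Y_{i+1}-Y_i).
\]
By \eqref{eq:lip} and Lemma~\ref{lem:engine}(b), this expression has size at most $(\frac18+\lambda)L(z_{t'}-z_t)^2$.

\emph{Case 2: $\zeta\ne\zeta'$, and $\Gamma_t$ or $\Gamma_{t'}$ is non-zero.} Let $k$ be the cycle of $t$, or $k=1$ if $t$ lies in cycle $0$. We claim that $\varrho\ge\ell_k/6$.

If $t'-t<n$, Lemma~\ref{lem:engine}(a) shows that both times lie in cycle $k$ with $j>20n$. By Lemma~\ref{lem:memory}, the $x$-coordinates then differ by at least $2\ell_k$. Otherwise, at least $n$ clock steps between $t$ and $t'$ lie in cycles $k$ and $k+1$. This also holds when $t$ lies in cycle $0$, because then $t'>P+21n$. By \eqref{eq:clock}, each of these steps is at least $e_{kP}/6$. The claim follows.

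By \eqref{eq:lip}, the gradients differ by at most $\lambda L\ell_k\le6\lambda L\varrho$. The residual differs from the expression in Case 1 by $\Gamma_tY_{t'}-\Gamma_{t'}Y_t$, which has size at most $\lambda L\ell_k^2\le36\lambda L\varrho^2$. Since $\frac18+37\lambda\le\frac3{16}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $\mathcal S$ be the finite set of points that the ideal process can reach at a time $t\le T$ with $f_t\ge\Delta/2$. The assigned gradients have squared norm at most $L\Delta$. So Lemmas~\ref{lem:interp} and~\ref{lem:compat} give a non-negative $L$-smooth function $f$ with the data \eqref{eq:data} on $\mathcal S$. In particular $f(w_1)=\Delta$.

Outside $\mathcal S$, the oracle returns $\nabla f$. A point of $\mathcal S$ determines $t$, because $z_t$ is strictly increasing. If the engine is on, $k\ge1$ and $j\ge2$, the point also determines $\zeta_k$. This is the sign of $y$ for $j\le21n$, and the sign of $x$ for $j>20n$. At $j=1$ the oracle draws $\zeta_k$ afresh, and at every step it draws $\iota_t$ afresh. It can thus generate the gradients of the ideal process from the query point and an i.i.d.\ seed.

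The $y$- and $q$-components of this output are unbiased. To make the $z$- and $x$-components unbiased, we use a rare compensating value, as in \cite{reddi}. With probability $\pi=1/(8T)$, independently, the oracle multiplies both by $-(1-\pi)/\pi$. Each then has mean $0$ and variance at most $\gamma^2/\pi=\sigma_0^2$. The variance of the $q$-component is at most $\sigma_0^2$. That of the $y$-component is zero except at a kick, where it is $n^2h^2\le\sigma_0^2$. So Assumption~\ref{as:g} holds with $\sigma_1=1$.

With probability at least $3/4$, no rare event occurs in $T$ steps and the event of Lemma~\ref{lem:value} holds. By induction, Adam then follows the ideal process and stays in $\mathcal S$, where $\partial_4f=\eps$.
\end{proof}

\end{document}
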